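# Optimal Kernel Feature Screening for High-dimensional Responses under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study marginal screening when the response is high-dimensional and the confounders are unmeasured or imperfectly adjusted for. Suppose they explain at most a known share $\eta$ of each bounded inactive predictor. For $n$ i.i.d. observations, we construct a kernel procedure that selects each such predictor with probability at most $\alpha$, whatever the law of the response. We then find the smallest effect that can be detected under this guarantee. The benchmark is a linear model with a balanced binary predictor, $m$ responses, Gaussian noise, and up to $cn$ factors of arbitrary strength orthogonal to the effect. For $\eta\le1/2$ and $\log n\le L=\log(1/\alpha)\le cn$, the smallest squared effect is of order
$$\frac Ln+\frac{\sqrt{mL}}n+\eta+\sqrt{\eta m}\Big(\frac L{n^3}\Big)^{1/4}.$$
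Our procedure attains this rate, and observing the confounders does not improve it. When there are no factors, the last term dominates and $\eta\to0$, the exact constant is $\sqrt2$. For $m\ge n$, procedures that are valid conditionally on the responses need a squared effect of order at least $\eta\sqrt{m/n}$, which can be larger by a power of $n$.

*Key words and phrases:* Confounding factors, feature screening, high-dimensional response, kernel covariance, minimax rate, sensitivity analysis.

## 1. Introduction

Genetic studies often search a very large number of variants for association with hundreds of traits or thousands of expression levels. Population structure affects both the variants and the traits, and it can only be estimated. A screening method must therefore pool weak effects over many responses without also pooling the bias left by imperfect adjustment.

Sure independence screening (Fan and Lv, 2008) was extended to multivariate responses by Li, Zhong and Zhu (2012). High-dimensional responses are treated by Shi et al. (2023) and Park, Ye and Chen (2026). Shi et al. rank predictors by a kernel correlation and, when confounders are present, by a partial kernel correlation. Their theory defines a predictor as active when this partial coefficient is nonzero. It leaves open whether a predictor linked to the response only through the confounders is discarded. Section 2.1 shows that it need not be.

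Some restriction on confounding is unavoidable (Shah and Peters, 2020). Conditional randomization assumes that the law of the predictor given the confounders is known accurately (Candès et al., 2018). Sensitivity analysis bounds the strength of confounding (Rosenbaum, 2002; Cinelli and Hazlett, 2020), and has versions for many outcomes (Zheng et al., 2022; Bekerman et al., 2026). We impose one bound of the second kind, on the predictor side only, and ask how much confounding a high-dimensional response can overcome.

We obtain three results.

- First, a procedure called TKC-SIS controls the selection probability of each inactive predictor in finite samples. It needs i.i.d. data and a bounded predictor kernel. It places no condition on the response or on how the response depends on the confounders.
- Second, in the linear benchmark of Section 3.2, TKC-SIS attains the minimax rate displayed in the abstract, for every $m$. For fixed $\eta\in(0,1/2]$ and a fixed, sufficiently large effect, the largest tolerable $m$ is of order $n^{3/2}/\sqrt L$. It is of order $n^2/L$ without confounding, and at most of order $n$ for methods that condition on the responses.
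- Third, in the same benchmark without factors, we find the exact threshold when the term $\sqrt{\eta m}(L/n^3)^{1/4}$ dominates and $\eta\to0$.

The closest earlier work is Kong and Valiant (2018), which extends Dicker (2014). They estimate explained variance with unknown covariance by U-statistics along paths. Our statistic uses the first two such paths, and the scale $m/n^{3/2}$ appears in their error bound. Their guarantee assumes a linear model and a design with independent components, and they note that further assumptions would be needed without the linear model. We show that one-sided inference needs neither assumption, and we find its optimal dependence on $(n,m,\eta,\alpha)$.

Bounding explained variance from below by the Cauchy–Schwarz inequality is the idea of floodgate (Zhang and Janson, 2020). Floodgate certifies the accuracy of a fitted predictor, whereas our procedure also works when $m$ is too large for an accurate fit. The unconfounded rate $\sqrt m/n$ is known (Ramdas et al., 2016). Square-root interpolation terms also occur in other tolerant testing problems (Canonne et al., 2022; Kania et al., 2025).

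Section 2 introduces the coefficient and the inequality behind the method. Section 3 gives the procedure and the theorems, and Section 4 concludes. The proofs are in the Supplementary Material below.

## 2. Kernel-based Coefficients under Confounding

We write $\|\cdot\|$ for Hilbert and operator norms and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 The confounding share

Let $X_1,\dots,X_p$ be predictors, $Y$ a response and $Z$ a confounder, all with values in standard Borel spaces. We have $n=2N\ge4$ i.i.d. observations, and $Z$ need not be recorded. Let $k_\phi(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ maps into the unit ball of a separable Hilbert space. Let $k_\psi$ be any measurable positive semidefinite kernel for $Y$.

Predictor $j$ is *inactive* if $X_j$ and $Y$ are conditionally independent given $Z$. Its *confounding share* is
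$$\eta_j=E\,\big\|E\{\phi(X_j)\mid Z\}\big\|^2 .$$

**Definition 1.** A screening procedure is *$(\eta,\alpha)$-valid* if, under every law, each inactive $j$ with $\eta_j\le\eta$ is selected with probability at most $\alpha$.

With $\alpha=d/p$, at most $d$ such predictors are selected on average. We put $L=\log(1/\alpha)$.

**Remark 1.** For a centered $\pm1$ predictor and $\phi(x)=x$, $\eta_j$ is the share of variance explained by $Z$. If $Z$ is measured and $X_j\in[0,1]$, we may replace $X_j$ by its residual from a $[0,1]$-valued regression on $Z$ fitted to independent data. Then $\eta_j$ is the mean squared error of that fit. Unknown means can be removed by differencing the features of disjoint pairs of observations.

The partial kernel correlation does not remove confounding of this kind. Let $Z$ be uniform on $\{\pm1\}^q$ with $q\ge2$. Let $X_j=\pm1$ with $E(X_j\mid Z)=\sqrt\eta Z_1$, and let $Y=Z_1v$ for a fixed $v\ne0$. Then $j$ is inactive. With linear kernels, the squared kernel correlations of $(X_j,Y)$, $(X_j,Z)$ and $(Y,Z)$ are $\eta$, $\eta/\sqrt q$ and $1/\sqrt q$. The partial kernel correlation is therefore
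$$\frac{\eta(1-1/q)}{\sqrt{(1-\eta^2/q)(1-1/q)}}\ \ge\ \eta\sqrt{1-1/q}.$$
With ten confounders, more than 94% of the spurious value survives.

### 2.2 The three-point kernel coefficient

Let $(X_j',Y')$ be an independent copy of $(X_j,Y)$, and assume for now that $Ek_\psi^2(Y,Y')<\infty$. Define
$$g_j(y)=E\{k_\psi(y,Y')\phi(X_j')\},\qquad \kappa_{1j}=E\langle\phi(X_j),g_j(Y)\rangle,\qquad \kappa_{2j}=E\|g_j(Y)\|^2 .$$
When $\phi(X_j)$ is centered, $\kappa_{1j}$ is the squared kernel covariance. It involves two observations, while $\kappa_{2j}$ involves three. We call $\mathcal T_j=\kappa_{1j}^2/\kappa_{2j}$ the *three-point kernel coefficient*, with $0/0=0$.

**Proposition 1.** *If $j$ is inactive, then $\mathcal T_j\le\eta_j$.*

Indeed, inactivity gives $\kappa_{1j}=E\langle E\{\phi(X_j)\mid Z\},g_j(Y)\rangle$, and the Cauchy–Schwarz inequality applies.

For $Y=\beta X_j+\epsilon$ with $X_j=\pm1$ centered, independent $\epsilon\sim N(0,I_m)$ and linear kernels, $\mathcal T_j=\|\beta\|^2/(1+\|\beta\|^2)$. The squared kernel correlation is at most $\|\beta\|^2/\sqrt m$. Thus $\mathcal T_j$ keeps the signal on the scale of $\eta$ as $m$ grows.

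The difficulty lies in the sample version. In this example the plug-in estimate of $\kappa_{2j}$ has a bias of order $m/n$, caused by diagonal terms. Once those terms are deleted, the Cauchy–Schwarz inequality can fail in the sample. The next proposition restores it with high probability. For a square matrix $H$ and $\ell\ge1$, write
$$U(H)=\sum_{l\ne l'}H_{ll'},\qquad B_\ell(H)=U(H)+6\sqrt\ell\,\|H\|_F .$$

**Proposition 2.** *Let $V_1,\dots,V_N$, $N\ge2$, be i.i.d. in a separable Hilbert space, with Gram matrix $H$.*

*(1) For all $u,b>0$, $\;P\{U(H)\le-u,\ \|H\|_F\le b\}\le\exp\{-u^2/(6b^2)\}$.*

*(2) For every fixed unit vector $v$, with probability at least $1-3\lceil\log_2N\rceil e^{-\ell}$,*
$$\Big\langle v,\sum_lV_l\Big\rangle^2\le B_\ell(H).$$

No moment, centering or symmetry is assumed. Part (1) resembles the lower-tail bound of Laurent and Massart (2000) for Gaussian quadratic forms. Its proof uses the conditioning argument behind entropic finite de Finetti theorems (Raghavendra and Tan, 2012; Berta, Gavalakis and Kontoyiannis, 2024).

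## 3. Screening Procedures

### 3.1 Screening procedure based on the three-point coefficient

Put $\ell=\log(n^2/\alpha)$ and $R=\sqrt{N\eta}+\sqrt{\ell/2}$. Write $X_{ij}$ and $Y_i$ for the $i$th observations. TKC-SIS has three steps.

(1) Form $K_{11}=\{k_\psi(Y_i,Y_l)\}_{i,l\le N}$ and $K_{12}=\{k_\psi(Y_i,Y_{N+l})\}_{i,l\le N}$. For $r=0,\dots,N-1$, let $M_r$ be the orthogonal projection that removes the $r$ leading eigenvectors of $K_{11}$.

(2) For each $j$ and $r$, put $W=M_rK_{12}$ and compute
$$T=\sum_{i,l\le N}W_{il}\,k_\phi(X_{ij},X_{N+l,j}),\qquad H_{ll'}=(W^\top W)_{ll'}\,k_\phi(X_{N+l,j},X_{N+l',j}).$$

(3) Select $j$ if, for some $r$,
$$T>\sqrt{2\ell\,\mathbf 1^\top H\mathbf 1}+R\sqrt{B_\ell(H)_+}.\tag{3.1}$$

For $r=0$, $T$ is a cross-sample kernel covariance, similar in spirit to that of Shekhar, Kim and Ramdas (2023). To rank the predictors, let $\hat\eta_j$ be the supremum of the $\eta\ge0$ at which $j$ is selected, or zero if there is none.

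For independent responses $Y_1,\dots,Y_4$, write $k_{ab}=k_\psi(Y_a,Y_b)$, $\sigma^2=Ek_{12}^2$ and $\Delta^2=E(k_{12}k_{23}k_{34}k_{41})+Ek_{12}^4/n$.

**Theorem 1.** *(1) [Validity] TKC-SIS is $(\eta,\alpha)$-valid.*

*(2) [Sure screening] Suppose that $Ek_{12}^4<\infty$, $\kappa_{1j}>0$ and $0<\gamma<1$. Then $j$ is selected with probability at least $1-\gamma$ if*
$$\kappa_{1j}^2\ge\frac C\gamma\Big\{\Big(\eta+\frac\ell n\Big)\Big(\kappa_{2j}+\frac{\sqrt\ell\,\Delta}n\Big)+\frac{\ell\sigma^2}{n^2}\Big\}.$$

*(3) [Ranking] Suppose that every inactive predictor has $\eta_j\le\eta$ and that each of the $a$ active predictors satisfies the conditions of (2). With probability at least $1-p\alpha-a\gamma$, every active predictor has a larger $\hat\eta_j$ than every inactive one.*

### 3.2 The optimal rate

From now on $|X_j|\le1$, $Y\in\mathbb R^m$, and both kernels are linear. Validity is still required under all laws. Power is measured in the following model.

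**Assumption 1.** $Y=\beta X_j+\Gamma F+\epsilon$, where $X_j$ is uniform on $\{\pm1\}$, $\epsilon\sim N(0,I_m)$, and $X_j,F,\epsilon$ are independent. The entries of $F$ are independent, have mean zero and variance one, and satisfy $Ee^{tF_k}\le e^{t^2/2}$. Finally, $\Gamma^\top\beta=0$.

The vector $F$ may contain confounders and other active predictors. The size of $\Gamma$ is unrestricted. Define
$$s_1=\sqrt{\eta m}\Big(\frac L{n^3}\Big)^{1/4},\qquad s_*=\frac Ln+\frac{\sqrt{mL}}n+\eta+s_1 .$$

Randomization tests and the classical sensitivity analyses hold the responses fixed. Their analogue of Definition 1 is as follows. A procedure is *conditionally valid* if it selects $j$ with probability at most $\alpha$ whenever all other data are fixed and the $X_{ij}$ are independent signs with $\sum_i(EX_{ij})^2\le n\eta$.

**Theorem 2.** *There are universal constants $c_0,c_1,C_0>0$ such that the following hold for all $m\ge1$, $0\le\eta\le1/2$ and $\log n\le L\le c_0n$.*

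*(1) Under Assumption 1, if $\operatorname{rank}\Gamma\le c_0n$ and $\|\beta\|^2\ge C_0s_*$, then TKC-SIS selects $j$ with probability at least $1-\alpha/n$.*

*(2) For every $(\eta,\alpha)$-valid procedure, even one that observes $Z$, there is a law satisfying Assumption 1 with $\Gamma=0$, $\|\beta\|^2\ge c_1s_*$ and $Z$ independent of $(X,Y)$, under which $j$ is selected with probability at most $1/2$.*

*(3) If $m\ge n$ and $\eta>0$, the conclusion of (2) holds for every conditionally valid procedure with $\|\beta\|^2\ge c_1\eta\sqrt{m/n}$.*

**Remark 2.** The rate $s_*$ has the same order as its value at $\eta=0$ if and only if
$$\eta\lesssim\frac{L+\sqrt{L\min(m,n)}}n .$$
A scalar response therefore tolerates root mean square confounding $\sqrt\eta$ of order $(L/n)^{1/2}$. A response with $m\ge n$ tolerates $(L/n)^{1/4}$, although nothing is assumed about the law of $Y$ given $Z$ for inactive predictors.

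**Remark 3.** When $s_1$ is the largest term, the bound in (3) exceeds $s_*$ by a factor of order $\sqrt\eta\,(n/L)^{1/4}$. The gain comes from the random sampling of the responses, which enters through Proposition 2.

### 3.3 The exact constant

**Theorem 3.** *Let $n\to\infty$ with $L\ge\log n$, $\eta\to0$ and $\eta+\sqrt{mL}/n=o(s_1)$. Consider Assumption 1 with $\Gamma=0$ and $Z$ independent of $(X,Y)$, and fix $\delta\in(0,1)$.*

*(1) Some $(\eta,\alpha)$-valid procedure selects $j$ with probability tending to one, uniformly over $\|\beta\|^2\ge(1+\delta)\sqrt2\,s_1$.*

*(2) No $(\eta,\alpha)$-valid procedure, even one that observes $Z$, does so uniformly over $\|\beta\|^2\ge(1-\delta)\sqrt2\,s_1$.*

The procedure in (1) combines TKC-SIS with a cross-fitted version defined in Section S5.

## 4. Concluding Remarks

A bound on how much the confounders explain of a predictor is enough for valid screening with an arbitrary response. In the linear benchmark, Theorems 2 and 3 give the price of this guarantee, and show that conditioning on the responses can raise it by a power of $n$.

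The results have limits. The bound $\eta$ must be supplied, although the ranking by $\hat\eta_j$ does not use it. Optimality is proved only under Assumption 1, and it concerns the error rate per predictor rather than the false discovery rate. The constants in (3.1) are conservative, and we report no numerical study. The exact threshold in the transitions between the terms of $s_*$ remains open.

## Supplementary Material

We write $\mathrm{KL}$ for relative entropy.

### S1. Proof of Proposition 2

*Part (1).* Assume that the event $\mathcal E$ in question has positive probability, and let $Q$ be the law of $(V_1,\dots,V_N)$ given $\mathcal E$. Under $Q$ the vectors are exchangeable and bounded. Let $I_i=I(V_i;V_{i+1}\mid V_{<i})$ be the conditional mutual information under $Q$. Since $P$ is a product measure, the chain rule and exchangeability give
$$\log\frac1{P(\mathcal E)}=\mathrm{KL}(Q\|P)\ge\sum_{l=2}^NI(V_l;V_{<l})=\sum_{i=1}^{N-1}(N-i)I_i.\tag{S.1}$$

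Fix $i$, and put $k=N-i+1$ and $h=\langle V_i,V_{i+1}\rangle$. Let $Q'$ have the same law of $V_{\le i}$ as $Q$, but make $V_{i+1}$ a conditionally independent copy of $V_i$ given $V_{<i}$. On $V_{\le i+1}$, the relative entropy of $Q$ with respect to $Q'$ is $I_i$. Moreover,
$$E_Qh\le-\frac u{N(N-1)},\qquad E_{Q'}h=E_Q\|E_Q(V_i\mid V_{<i})\|^2\ge0 .$$

Both second moments are at most $b^2/(kN)$. For $Q$, the inequality $E_QH_{12}^2\le E_QH_{11}^2$ gives $E_Qh^2\le b^2/N^2$. For $Q'$, exchangeability and Jensen's inequality give
$$E_{Q'}h^2=E_Q\|E_Q(V_i\otimes V_i\mid V_{<i})\|_F^2\le\frac1{k^2}E_Q\sum_{l,l'\ge i}H_{ll'}^2\le\frac{b^2}{kN}.$$
The last step holds because a random $k\times k$ principal submatrix contains each entry with probability at most $k/N$.

Apply the elementary bound $t\log t-t+1\ge3(t-1)^2/\{2(t+2)\}$ to the likelihood ratio, and use the Cauchy–Schwarz inequality. This yields
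$$(E_Qh-E_{Q'}h)^2\le\tfrac23I_i\,(E_Qh^2+2E_{Q'}h^2)\le\frac{2b^2I_i}{kN}.$$
Hence $I_i\ge ku^2/\{2b^2N(N-1)^2\}$. Since $\sum_{k=2}^Nk(k-1)=(N-1)N(N+1)/3$, the right side of (S.1) is at least $u^2/(6b^2)$.

*Part (2).* We first show that
$$P\{U(H)<-5\sqrt\ell\,\|H\|_F\}\le3\lceil\log_2N\rceil e^{-\ell}.\tag{S.2}$$
Order the vectors by length, breaking ties with independent uniform labels, and condition on the largest labeled vector $a$. We may assume $a\ne0$. The other vectors are then i.i.d. from a law $\nu$ on labeled vectors smaller than $a$.

The conditional law of the sample is thus that of an i.i.d. sample from $N^{-1}\delta_a+(1-N^{-1})\nu$, given that $a$ occurs exactly once. That event has probability $(1-1/N)^{N-1}>1/3$, and on it $\|a\|^2\le\|H\|_F\le N\|a\|^2$. So $b/2\le\|H\|_F\le b$ for one of the values $b=2^k\|a\|^2$, $1\le k\le\lceil\log_2N\rceil$. Part (1) with $u=5b\sqrt\ell/2$ and a union bound prove (S.2).

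Now let $z_l=\langle v,V_l\rangle$. The i.i.d. vectors $V_l-z_lv$ have Gram matrix $H'=H-zz^\top$. Since $0\preceq H'\preceq H$, both $\|H'\|_F$ and $\|z\|^2$ are at most $\|H\|_F$. Apply (S.2) to $H'$ in the identity
$$\Big(\sum_lz_l\Big)^2=U(H)-U(H')+\|z\|^2 .\qquad\square$$

### S2. Proof of Theorem 1

Fix $j$ and $r$. Let $V_l=\{W_{il}\phi(X_{N+l,j})\}_{i\le N}$ and $S=\sum_lV_l$. Given the first half of the sample, the $V_l$ are i.i.d. with Gram matrix $H$. Also $\|S\|^2=\mathbf 1^\top H\mathbf 1$ and $T=\sum_i\langle\phi(X_{ij}),S_i\rangle$.

*Part (1).* Let $j$ be inactive with $\eta_j\le\eta$. For $i\le N$, write $\phi(X_{ij})=f_i+\xi_i$ with $f_i=E\{\phi(X_{ij})\mid Z_i\}$. Then $T=\langle\xi,S\rangle+\langle f,S\rangle$. We use three bounds.

- Condition on $(Y_i,Z_i)_{i\le N}$ and on the second half. Then $S$ is fixed. The $\langle\xi_i,S_i\rangle$ are independent and centered, with ranges of length at most $2\|S_i\|$. Hoeffding's inequality gives $\langle\xi,S\rangle\le\sqrt{2\ell}\|S\|$, except with probability $e^{-\ell}$.
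- Condition on the first half, including the $Z_i$. Proposition 2 gives $\langle f,S\rangle\le\|f\|\sqrt{B_\ell(H)_+}$, except with probability $3\lceil\log_2N\rceil e^{-\ell}$.
- The $\|f_i\|^2$ are i.i.d. in $[0,1]$ with mean at most $\eta$. Bernstein's inequality gives $\|f\|^2\le N\eta+\sqrt{2N\eta\ell}+\ell/3\le R^2$, except with probability $e^{-\ell}$.

Together they contradict (3.1). Summing over $r$, the selection probability is at most $\{N(1+3\lceil\log_2N\rceil)+1\}e^{-\ell}\le n^2e^{-\ell}=\alpha$.

*Part (2).* Take $r=0$ and drop the index $j$. Direct calculation gives
$$ET=N^2\kappa_1,\qquad\operatorname{var}T\le2N^3\kappa_2+N^2\sigma^2,\qquad E\|S\|^2\le N^3\kappa_2+N^2\sigma^2 .$$
Expanding $\|W^\top W\|_F^2$, and using Hölder's inequality on the at most $2N^3$ terms with a repeated index, gives $E\|H\|_F^2\le4N^4\Delta^2$.

Given the first half, let $w=EV_l=\{g(Y_i)\}_{i\le N}$ and $\Sigma=EV_l\otimes V_l$. Then
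$$U(H)=N(N-1)\|w\|^2+2(N-1)\sum_l\langle w,V_l-w\rangle+U_0,$$
where $U_0$ is degenerate and $EU_0^2\le2E\|H\|_F^2$. The conditional mean absolute value of the middle term is at most
$$2N^{3/2}\|w\|\,\|\Sigma\|^{1/2}\le N^2\|w\|^2+N\|\Sigma\|_F .$$
By Jensen's inequality, $N\|\Sigma\|_F$ is at most the conditional mean of $\|H\|_F$. Therefore $E|U(H)|\le C(N^3\kappa_2+N^2\Delta)$.

It follows that $\operatorname{var}T$ and the second moment of the right side of (3.1) are both at most $CN^4$ times the expression in braces in the theorem. By Chebyshev's and Markov's inequalities, with probability at least $1-\gamma$, $T$ exceeds $N^2\kappa_1/2$ and the right side of (3.1) does not.

*Part (3).* Selection at $\eta$ is equivalent to $\hat\eta_j>\eta$, so a union bound suffices. $\square$

### S3. Proof of Theorem 2(1)

We use Hoeffding's inequality, the Hanson–Wright inequality, and the standard singular value bounds for matrices with independent sub-Gaussian rows (Vershynin, 2018, Sections 4.4, 4.6 and 6.2). Each probabilistic bound below fails with probability at most $Ce^{-\ell}$. Their total is at most $\alpha/n$ once $c_0$ is small, since $n$ is then large.

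Put $s=\|\beta\|^2$, $\bar s=s/(1+s)$, $q=\operatorname{rank}\Gamma$ and $d=\min(m,N)$. Fix a small $\delta>0$, and let $C_\delta$ denote constants that depend only on $\delta$. Write $a\ll b$ if $a/b$ can be made as small as we wish, depending on $\delta$, by the choice of $c_0$ and $C_0$. Since $L\le\ell\le3L$,
$$q\ll N,\quad\ell\ll N\bar s,\quad m\ell\ll N^2s^2,\quad\eta\ll s,\quad\eta m\sqrt\ell\ll N^{3/2}s^2.\tag{S.3}$$

*Step 1: removing the factors.* Let $\mathbf Y$ be the $N\times m$ response matrix of the first half, and $x$ the corresponding predictor vector. Then $y=\mathbf Y\beta=sx+\sqrt s\,g$, with $g\sim N(0,I_N)$ independent of $x$.

Let the columns of $O$ be an orthonormal basis of the range of $\Gamma$. Put $\Lambda=I+O^\top\Gamma\Gamma^\top O$ and $A=\mathbf YO\Lambda^{-1/2}$. The $N\times q$ matrix $A$ is independent of $y$ and has i.i.d. isotropic sub-Gaussian rows. Its smallest singular value is therefore at least $\sqrt N/2$. We have
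$$J:=K_{11}-(m-q)I=A\Lambda A^\top+D,\qquad\|D\|\le\tau:=C(N+\sqrt{Nm}+Ns),$$
because $D$ is a centered Wishart matrix plus $sxx^\top+\sqrt s(xg^\top+gx^\top)$.

Let $r$ be the number of eigenvalues of $J$ above $\tau/\delta$, and put $M=M_r$. Weyl's inequality gives $r\le q<N$. Since $J\succeq-\tau I$, we have $\|MJ\|\le\tau/\delta$. Hence $\|MA\Lambda A^\top\|\le2\tau/\delta$, and
$$\|MA\Lambda\|\le4\tau/(\delta\sqrt N).\tag{S.4}$$

*Step 2: the signal survives.* Let $\Pi$ project onto the range of $A$. Then $(I-\Pi)J=(I-\Pi)D$, and $J$ has an inverse of norm at most $\delta/\tau$ on the range of $I-M$. Thus $\|(I-\Pi)(I-M)\|\le\delta$. Also $\|\Pi y\|^2\le Cs(1+s)(q+\ell)$ and $\|y\|^2\le(1+\delta)Ns(1+s)$. Consequently
$$\|(I-M)y\|\le\|\Pi y\|+\delta\|y\|\le C\delta\sqrt{Ns(1+s)} .$$

Given $\mathbf Y$, the $x_i$ are independent with means $\tanh y_i$, and $\|\tanh y\|^2\le\min(N,\|y\|^2)\le CN\bar s$. Therefore
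$$\langle x,(I-M)y\rangle\le(\|\tanh y\|+\sqrt{2\ell})\,\|(I-M)y\|\le C\delta Ns .$$
Since $\langle x,y\rangle\ge(1-\delta)Ns$, the vector $w=My$ satisfies
$$\langle x,w\rangle\ge(1-C\delta)Ns,\qquad\|w\|^2\le(1+\delta)Ns(1+s).\tag{S.5}$$
By the same conditioning, the projection of $x$ onto the range of $M\mathbf Y$ has squared norm at most $C(N\bar s+d)$. This range has dimension at most $d$.

*Step 3: the second half.* The vectors of Section S2 are $V_l=w+\Xi\zeta_l$, where $\Xi=M\mathbf Y[\Gamma,\ I]$ and $\zeta_l=X_{N+l,j}(F_{N+l}^\top,\epsilon_{N+l}^\top)^\top$. Condition on the first half and on the $X_{N+l,j}$. The entries of the $\zeta_l$ are then independent, centered and sub-Gaussian. By (S.4),
$$\|\Xi\|^2=\|MA\Lambda^2A^\top M+M\{(m-q)I+D\}M\|\le\omega:=C_\delta(m+N+Ns^2).$$
We may take $\omega\ge\|w\|^2$. The three cited inequalities give
$$\begin{aligned}
|T-N\langle x,w\rangle|^2&\le2N\ell\|\Xi^\top x\|^2\le CN\ell\omega(N\bar s+d),\\
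U(H)&\le(1+\delta)N^2\|w\|^2+C_\delta N\omega(\sqrt{d\ell}+\ell),\\
\|H\|&\le CN\omega .
\end{aligned}$$
In the second line, the linear term is at most $2N\sqrt{2N\ell\omega}\,\|w\|$. The quadratic term has matrix $(\mathbf 1\mathbf 1^\top-I)\otimes\Xi^\top\Xi$, whose trace is zero and whose Frobenius and operator norms are at most $N\omega\sqrt d$ and $N\omega$. Since $\operatorname{rank}H\le d$, we also have $\|H\|_F\le C\sqrt dN\omega$ and $\operatorname{tr}H\le CdN\omega$.

*Step 4: comparison.* Note that $d\omega\le C_\delta(mN+N^2s^2)$ and $\bar s\omega\le C_\delta\{m+Ns(1+s)\}$. Hence both $|T-N\langle x,w\rangle|^2$ and $\ell\,\mathbf 1^\top H\mathbf 1=\ell\{U(H)+\operatorname{tr}H\}$ are at most
$$C_\delta\ell\{N^2m+N^3s(1+s)\}\ll N^4s^2 .$$
With (S.5), this gives $T-\sqrt{2\ell\,\mathbf 1^\top H\mathbf 1}\ge(1-C\delta)N^2s$.

Next, $N(m+N)(\sqrt{d\ell}+\ell)$ is at most $4N^{3/2}m\sqrt\ell$ if $m\ge N$, and is $\ll N^3s$ if $m<N$. Also $N^2s^2(\sqrt{d\ell}+\ell)\ll N^3s^2$. Therefore
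$$B_\ell(H)_+\le(1+C\delta)N^3s(1+s)+C_\delta N^{3/2}m\sqrt\ell .$$
Finally, $R^2\le(1+\delta)N\eta+\ell/\delta$. By (S.3) and $\eta\le1/2$, we obtain $R^2B_\ell(H)_+\le(1/2+C\delta)N^4s^2$. So (3.1) holds for a small universal $\delta$. $\square$

### S4. Proofs of Theorem 2(2) and 2(3)

Let the other predictors be independent random signs, independent of everything else. Let $Z$ be uniform on $[0,1]$ and independent of $(X,Y)$. Write $Q$ for the law of the sample under $Y=\beta X_j+\epsilon$, averaged over $\beta\sim N(0,sI_m/m)$. Write $\pi(s)$ for the selection probability under $Q$.

The Chernoff bound shows that $\|\beta\|^2\ge s/300$ with prior probability at least $0.9$. So if $\pi(s)\le0.4$, some $\beta$ with $\|\beta\|^2\ge s/300$ has selection probability below $1/2$. We also use the data processing bound
$$Q(\mathcal E)\log\{1/P(\mathcal E)\}\le\mathrm{KL}(Q\|P)+\log2.\tag{S.6}$$

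**Lemma 1.** *Let $\eta>0$ and $Z^*=X_j+\eta^{-1/2}g$. Let $Y=\beta Z^*+\epsilon'$, where $X_j$ is a random sign, $g\sim N(0,1)$, $\epsilon'$ is a nondegenerate Gaussian vector, and the three are independent. If the observed $Z$ is an independent uniform variable, a valid procedure selects $j$ with probability at most $\alpha$.*

*Proof.* Clearly $X_j$ and $Y$ are independent given $Z^*$, and $E(X_j\mid Z^*)=\tanh(\eta Z^*)$. The share is $E\tanh t$ with $t\sim N(\eta,\eta)$. It is at most $Et=\eta$, because $t-\tanh t$ is odd and increasing and $Et>0$.

We now hide $Z^*$ in the digits of $Z$, as in Shah and Peters (2020). Write $Z^*$ as a function of a uniform variable $V$, and take $V$ to be the fractional part $\{kZ\}$. For each integer $k\ge1$, validity applies to the resulting law. The selection probability is $\iint\chi(z,u)\,p(u\mid\{kz\})\,du\,dz$. Here $\chi$ is the decision rule, $u$ is the sample of $(X,Y)$, and $p$ is its density given the $n$ values of $V$. As $k\to\infty$, this tends to $\iiint\chi(z,u)\,p(u\mid v)\,du\,dv\,dz$. For step functions $v\mapsto p(\cdot\mid v)$ this is Fejér's lemma, and the general case follows by $L^1$ approximation. $\square$

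**Lemma 2.** *Let $\nu_0$ be a standard Gaussian law, and let $\nu$ be its convolution with the law of a vector $\theta$. If $\theta'$ is an independent copy of $\theta$, then*
$$\mathrm{KL}(\nu_0\|\nu)\le\tfrac12\log Ee^{\langle\theta,\theta'\rangle}.$$

*Proof.* Chen (2023, Theorem 1) shows the following. If $G$ is convex with all exponential moments under $\nu_0$, then $\Phi(t)=t^{-1}\log E_{\nu_0}e^{tG}$, with $\Phi(0)=E_{\nu_0}G$, is convex. For bounded $\theta$, the function $G=\log(d\nu/d\nu_0)$ is convex and Lipschitz, and $\Phi(1)=0$. Thus $-\Phi(0)\le\Phi(2)$, which is the claim. Truncation and lower semicontinuity of $\mathrm{KL}$ give the general case. $\square$

**Lemma 3.** *Put $\rho=ns^2/(m\eta)$ and $\lambda=\sqrt{\rho/\eta}$. Suppose that $m\ge n$, $1/n\le\eta\le1/2$, $\lambda\le1/8$ and $L>\log6$. Every valid procedure satisfies*
$$\pi(s)\,(L-\log6)\le2+\frac{\{1+(n\eta)^{-1/2}\}^4(1+2/m)}{(1-\lambda)^3}\cdot\frac{n\rho^2}4 .$$

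*Proof.* Let $P$ be the sample law in Lemma 1 with $\epsilon'\sim N(0,I_m)$, averaged over the same prior on $\beta$. Given the predictor vector $x$, rotate the rows of the response matrix so that $x$ becomes $(\sqrt n,0,\dots,0)^\top$.

Under $Q$, the first row is $y_1=\sqrt n\beta+\epsilon_1$ and the other rows are noise. Under $P$, the first row is $(\sqrt n+\eta^{-1/2}g_1)\beta+\epsilon_1$. The other rows form $ga^\top$ plus noise, where $a=\eta^{-1/2}\beta$ and $(g_1,g)\sim N(0,I_n)$.

For $w\in[0,1]$, let $P_w$ be $P$ conditioned on $g_1=w$ and $\|g\|^2\le n$. We have $P(0\le g_1\le1)>1/3$ and $P(\|g\|^2\le n)\ge1/2$. Hence the selection probability under some $P_w$ is at most $6\alpha$. It remains to bound $\mathrm{KL}(Q\|P_w)$.

Put $t=ns/m$ and $t'=(\sqrt n+\eta^{-1/2}w)^2s/m$. The laws of $y_1$ are $N\{0,(1+t)I\}$ and $N\{0,(1+t')I\}$. Their relative entropy is at most $m(t'-t)^2/2\le5\rho\le1/25$.

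Given $y_1$, under $P_w$ we have $a\sim N(b,vI_m)$ with $v\le s/(m\eta)$. Thus $mv^2\le\lambda^2/n$ and $nv\le\lambda$. The posterior mean satisfies $\|b\|^2=\eta^{-1}t'(s/m)\|y_1\|^2/(1+t')^2$, so
$$E_Q\|b\|^4\le\{1+(n\eta)^{-1/2}\}^4(1+2/m)\rho^2.\tag{S.7}$$

Let $(g',a')$ be a conditionally independent copy of $(g,a)$, and let $h=\langle g,g'\rangle$, so that $|h|\le n$. Integrating over $a$ and $a'$,
$$Ee^{h\langle a,a'\rangle}=(1-h^2v^2)^{-m/2}\exp\frac{h\|b\|^2}{1-hv}\le\exp\Big(\frac{\lambda^2h^2}n+\frac{|h|\,\|b\|^2}{1-\lambda}\Big).$$
In averaging the right side, dropping the restriction on $g$ costs at most a factor $2$. Given $g'$, $h$ is then centered normal with variance at most $n$. With $u=\sqrt n\|b\|^2/(1-\lambda)$ and $\zeta\sim N(0,1)$, the average is at most
$$2Ee^{\lambda^2\zeta^2+u|\zeta|}\le\frac4{\sqrt{1-2\lambda^2}}\exp\frac{u^2}{2(1-2\lambda^2)}\le5\exp\frac{n\|b\|^4}{2(1-\lambda)^3}.$$
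Apply Lemma 2 with $\theta=ga^\top$, and then the chain rule. This gives $\mathrm{KL}(Q\|P_w)\le1+nE_Q\|b\|^4/\{4(1-\lambda)^3\}$. Now use (S.6) and (S.7). $\square$

*Proof of Theorem 2(2).* Consider the largest of the four terms of $s_*$.

If it is $\eta$, take $\|\beta\|^2=\eta/2$ and $\epsilon'\sim N(0,I-\beta\beta^\top/\eta)$ in Lemma 1. The resulting $(X_j,Y)$ satisfies Assumption 1, and the selection probability is at most $\alpha$.

If it is $L/n$ or $\sqrt{mL}/n$, let $P$ be the law with $\beta=0$. With $t=ns/m$,
$$\mathrm{KL}(Q\|P)=\frac m2\{t-\log(1+t)\}\le\min\Big(\frac{ns}2,\frac{n^2s^2}{4m}\Big).$$
If $s$ is a small multiple of the largest term, (S.6) gives $\pi(s)\le0.4$.

If it is $s_1$, then $s_1\ge\sqrt{mL}/n$ gives $\eta\ge\sqrt{L/n}$, and $s_1\ge\eta$ then gives $m\ge n$. For $s=cs_1$ we have $n\rho^2=c^4L$ and $\lambda\le c$. Lemma 3 gives $\pi(s)\le0.4$ for small $c$. $\square$

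*Proof of Theorem 2(3).* Take $s=c_2\eta\sqrt{m/n}$ with $c_2$ small, and let $\mathbf Y$ be the full $n\times m$ response matrix. Under $Q$, the law of $x\in\{\pm1\}^n$ given $\mathbf Y$ is proportional to $\exp(x^\top Jx/2)$, where $J=s\mathbf Y\mathbf Y^\top/(m+ns)$. This law is unchanged if $J$ is replaced by $J_0=J-\lambda_{\min}(J)I\succeq0$. With probability at least $0.95$, $\|\mathbf Y\mathbf Y^\top-mI\|\le C(\sqrt{nm}+ns)$, and then $\|J_0\|\le Cc_2\eta$.

We use the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Let $h=J_0x+J_0^{1/2}g$ with an independent $g\sim N(0,I_n)$. Given $(\mathbf Y,h)$, the $x_i$ are independent signs with means $\tanh h_i$. On the event above,
$$E(\|h\|^2\mid\mathbf Y)\le n(\|J_0\|^2+\|J_0\|)\le n\eta/20 .$$
Hence $\|\tanh h\|^2\le n\eta$ with probability at least $0.9$. Conditional validity gives $\pi(s)\le\alpha+0.1\le0.4$. $\square$

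### S5. Proof of Theorem 3

The hypotheses imply $\sqrt{L/n}=o(\eta)$ and $n=o(m)$.

*Part (2).* Take $s=(1-\delta/2)\sqrt2\,s_1$ in Lemma 3. Then $\lambda\to0$ and $n\rho^2/4=(1-\delta/2)^4L$, so $\pi(s)\le(1-\delta/2)^4+o(1)$. Under the prior, $\|\beta\|^2/s\to1$ in probability. This proves the claim.

*Part (1).* By Theorem 2(1), TKC-SIS at level $\alpha/2$ handles $\|\beta\|^2\ge Cs_1$. We add a second rule of level $\alpha/2$ for the remaining range.

Split the sample into $K$ nearly equal folds, where $K$ is a large constant depending on $\delta$. Put $G_{il}=Y_i^\top Y_l/\sqrt{nm}$ if $i$ and $l$ lie in different folds, and $G_{il}=0$ otherwise. Define
$$\lambda^2=\frac2\eta\sqrt{\frac Ln},\qquad A=2\lambda G-G^2+\operatorname{diag}(G^2).$$
In this section, $\ell=L+\log(6K\lceil\log_2n\rceil+6)\sim L$ and $R=\sqrt{n\eta}+\sqrt{\ell/2}$. With $x=(X_{ij})_{i\le n}$, select $j$ if
$$x^\top Ax>\lambda^2R^2+2\sqrt\ell\,\|A\|_F+2\ell\|A\|+\sqrt\ell\,R\,(6K\|G\|^2+3\|A\|).\tag{S.8}$$

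*Validity.* Write $x=f+\xi$ as in Section S2, so that $\|f\|\le R$ except with probability $e^{-\ell}$. For fold $k$, let $f^k$ be the corresponding part of $f$. Let $S_k$ and $H_k$ be the sum and the Gram matrix of the vectors $f_l(G_{il})_{i\in\text{fold }k}$, for $l$ outside the fold. These vectors are i.i.d. given the fold, and
$$f^\top Af=\sum_k\{2\lambda\langle f^k,S_k\rangle-U(H_k)\}.$$
Proposition 2 and the inequality of arithmetic and geometric means give $2\lambda\langle f^k,S_k\rangle\le\lambda^2\|f^k\|^2+B_\ell(H_k)$. Since $|f_l|\le1$, we have $\|H_k\|_F\le\|G\|^2\|f\|$. Hence, except with probability $3K\lceil\log_2n\rceil e^{-\ell}$,
$$f^\top Af\le\lambda^2\|f\|^2+6K\sqrt\ell\,\|G\|^2\|f\| .$$

Now condition on all $(Y_i,Z_i)$. Hoeffding's inequality gives $2\xi^\top Af\le3\sqrt\ell\,\|A\|\,\|f\|$, except with probability $e^{-\ell}$. The matrix $A$ has zero diagonal, so $\xi^\top A\xi$ is affine in each $\xi_i$. Because $Ee^{t\xi_i}\le e^{t^2/2}$, replacing the $\xi_i$ one at a time by standard normals can only increase its moment generating function. The Gaussian chaos bound (Boucheron, Lugosi and Massart, 2013, Example 2.12) then gives $\xi^\top A\xi\le2\sqrt\ell\|A\|_F+2\ell\|A\|$, except with probability $e^{-\ell}$. The failure probabilities sum to $\alpha/2$.

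*Power.* Take any sequence with $s=\|\beta\|^2\in[(1+\delta)\sqrt2s_1,\ Cs_1]$, and put $\theta=s\sqrt{n/m}$. Then $\lambda\to0$ and $\theta\to0$. Also $\lambda\theta\ge2(1+\delta)\sqrt{L/n}$ and $\theta^2=O(\eta\sqrt{L/n})$.

The variable $x^\top Gx$ has mean $\{1-1/K+o(1)\}n\theta$ and variance $O(n)$. Given fold $k$, the vectors $x_l(G_{il})_{i\in\text{fold }k}$ are i.i.d. $N(w,\Sigma)$. Here $w=\mathbf Y_k\beta/\sqrt{nm}$ and $\Sigma=\mathbf Y_k\mathbf Y_k^\top/(nm)$, where $\mathbf Y_k$ contains the responses of the fold. We have $\|\Sigma\|=O_P(1/n)$ and
$$n^2\|w\|^2=O_P\{n\theta^2(1+1/s)\}=o_P(\sqrt{nL}),$$
because $\eta\to0$ and $\eta/s\to0$. The off-diagonal sum of their Gram matrix has conditional mean at most $n^2\|w\|^2$. Its conditional variance is at most $4n^3w^\top\Sigma w+2n^2\operatorname{tr}\Sigma^2=O_P(n^2\|w\|^2+n)$. So this sum is $o_P(\sqrt{nL})$, and
$$x^\top Ax\ge\{4(1+\delta)(1-1/K)-o_P(1)\}\sqrt{nL}.$$

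It remains to bound the threshold. Let $G_0=(\mathbf Y\mathbf Y^\top-mI)/\sqrt{nm}$. It differs from its pure-noise version by $o_P(1)$ in operator norm. With probability tending to one, $\|G_0\|\le C$. Also $\|G-G_0\|\le C/\sqrt K$, since the difference consists of the diagonal blocks.

As $n/m\to0$, the spectral distribution of $G_0$ tends to the semicircle law on $[-2,2]$ (Bai and Yin, 1988). That law has second and fourth moments $1$ and $2$, so $\|G_0^2-I\|_F^2/n\to1$ in probability. Therefore
$$\|A\|_F\le2\lambda\|G\|_F+\|G^2-I\|_F\le\{1+C/\sqrt K+o_P(1)\}\sqrt n .$$
Moreover $\lambda^2R^2\sim2\sqrt{nL}$, and the last two terms of (S.8) are $o_P(\sqrt{nL})$. The threshold is thus at most $\{4+C/\sqrt K+o_P(1)\}\sqrt{nL}$. For large $K$, (S.8) holds with probability tending to one. $\square$
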